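# Distinguishing Equal-Length Pattern Languages With Short Strings Over Two Letters

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem by Holte, Mousawi and Zilles on relational patterns with the equal-length relation: if two such patterns are not equivalent, then some word that tells them apart is obtained by substituting at most two letters for each variable. The proof consists of one lemma and one formula. It uses test words in which each substituted letter differs from the nearest terminal symbol.

The original theorem assumes at least three letters. The present argument needs only two, so it also yields a decision procedure for equivalence, and non-clashing teaching sets of linear size, over binary alphabets.

**Keywords:** relational pattern languages, equivalence problem, non-clashing teaching

## 1. Introduction

A pattern, in the sense of Angluin (1980), is a string of terminal symbols and variables. It generates the words that result from substituting non-empty words for the variables. In the relational patterns of Geilke and Zilles (2011), selected pairs of variables must receive words that stand in a prescribed relation. Here that relation is *equal length*.

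Holte et al. (2022) asked whether short substitutions are enough to test two relational patterns for equivalence. Their main result (Theorem 7 and Corollary 16) is the following statement, for alphabets of size at least 3.

> Under the equal-length relation, two patterns are equivalent if each generates all the words that the other generates with at most two letters per variable. Linearly many of these words already suffice. (∗)

Their proof has two parts. The first describes a language by a set of length tuples and studies how this set is generated (Lemmas 8 and 10–12, Corollary 13, Theorem 14). The second recovers a tuple from a word in which each block of variables is filled with a letter different from both adjacent terminals (Theorem 15). That takes an induction over prefixes, another over suffixes, and a third letter.

Later work concentrated on the erasing case, in which variables may receive the empty word. Mousawi and Zilles (2025) adapted the proof to that case. They then recast its first part more compactly in terms of monoids of gap vectors (Mousawi and Zilles, 2026). For non-erasing patterns over two letters, Mousawi and Zilles (2025) ask for non-clashing teaching sets of positive examples. Jansen et al. (2026, Table 1) record equivalence as decidable only for three or more letters.

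This paper proves (∗) from the definitions, with two simplifications. Firstly, no description of the language by tuples or monoids is set up: one formula converts a substitution for one pattern into a substitution for the other. Secondly, the two inductions are replaced by a check on a single block (Lemma 5). Each substituted letter has to avoid only one terminal, so the third letter is no longer needed. To our knowledge, (∗) is new for binary alphabets.

Several ingredients come from earlier work. Section 3 is Angluin's (1980) argument. Using one test word per group of variables, combining the resulting lengths linearly, and choosing letters that avoid neighbouring terminals are ideas of Holte et al. (2022). Mousawi and Zilles (2026) also cut patterns at single terminals, and their Lemma 14 fixes the position of one terminal string, over two letters, by padding it on both sides. What is new here is the nearest-terminal rule of Definition 4 and the argument of Lemma 5.

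## 2. Preliminaries

Fix a finite alphabet $\Sigma$ containing two distinct letters $a$ and $b$. A *pattern* $p$ is a non-empty string of letters from $\Sigma$, called *terminals*, and of variables. No variable is repeated, and the variables are named $x_1,x_2,\dots$ from left to right. A *relational pattern* $(p,R)$ consists of a pattern and a binary relation $R$ on its variables. Its *groups* are the classes of the equivalence relation generated by $R$.

A *substitution* $\theta$ assigns a non-empty word over $\Sigma$ to each variable of $p$. It is applied to strings symbol by symbol, leaving terminals unchanged. It is an *$\ell_z$-substitution* if every assigned word has length at most $z$.

**Definition 1** *A substitution $\theta$ is* legal *for $(p,R)$ if $|\theta(x)|=|\theta(y)|$ for all $(x,y)\in R$. The language $L(p,R)$ consists of the words $\theta(p)$ with $\theta$ legal. Its subset $L^{(z)}(p,R)$ consists of the words $\theta(p)$ with $\theta$ a legal $\ell_z$-substitution.*

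Thus $\theta$ is legal exactly when $|\theta(x)|$ is constant on each group. The letters it uses play no role.

## 3. $\ell_1$-Substitutions

Single-letter substitutions cannot decide equivalence. Take $p=x_1x_2$, $R=\emptyset$ and $R'=\{(x_1,x_2)\}$. Then $L^{(1)}(p,R)=L^{(1)}(p,R')=\Sigma^2$, but $aaa\in L(p,R)\setminus L(p,R')$.

They do determine the pattern string. For $\sigma\in\Sigma$, let $p_\sigma\in L^{(1)}(p,R)$ be the word obtained by replacing every variable of $p$ with $\sigma$.

**Proposition 2** *If $p_a,p_b\in L(p',R')$ and $p'_a,p'_b\in L(p,R)$, then $p=p'$.*

**Proof** Substitutions never shorten a string, so $|p|=|p'|$. Hence $p'$ generates $p_a$ and $p_b$ with one letter per variable. Wherever $p'$ has a terminal $c$, both $p_a$ and $p_b$ therefore have $c$, and so $p$ has $c$. The same holds with $p$ and $p'$ exchanged. The remaining positions hold variables, which are named from left to right in both patterns. ■

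## 4. The Equal-Length Relation

We now prove (∗) for all alphabets with at least two letters. By the example in Section 3, the length bound 2 is optimal.

**Theorem 3** *Let $|\Sigma|\ge 2$. From a relational pattern $(p,R)$ with $g$ groups one can compute a set $S(p,R)\subseteq L^{(2)}(p,R)$ of at most $g+2$ words, such that the following statements are equivalent for all $(p,R)$ and $(p',R')$.*

1. *$L(p,R)=L(p',R')$.*
2. *$L^{(2)}(p,R)\subseteq L(p',R')$ and $L^{(2)}(p',R')\subseteq L(p,R)$.*
3. *$S(p,R)\subseteq L(p',R')$ and $S(p',R')\subseteq L(p,R)$.*

Write $p=B_0c_1B_1\cdots c_kB_k$, where each $c_i$ is a single terminal and each *block* $B_i$ is a possibly empty string of variables. A substitution $\theta$ places each $c_i$ at a definite position of $\theta(p)$.

**Definition 4** *A substitution $\theta$ is* contrasting *if every letter of $\theta(p)$ that comes from a variable differs from the terminal $c_i$ placed nearest to it. No condition is imposed in case of a tie, or if $k=0$.*

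Any prescribed lengths $|\theta(x)|\ge1$ are realized by a contrasting substitution. Indeed, the lengths fix the positions of the terminals, and at every other position at most one letter is forbidden. We write $a$ there if it is allowed, and $b$ otherwise.

For a group $G$, let $\theta_G$ be the contrasting substitution obtained in this way with length 2 on $G$ and length 1 elsewhere. It is a legal $\ell_2$-substitution. Define

$$S(p,R)=\{p_a,\,p_b\}\cup\{\theta_G(p)\mid G\text{ is a group of }(p,R)\}.$$

**Example 1** *Let $p=x_1\,a\,x_2x_3\,b\,x_4$, with groups $G=\{x_1,x_2,x_3\}$ and $H=\{x_4\}$. With the terminals underlined, $\theta_G(p)=bb\,\underline{a}\,bbaa\,\underline{b}\,a$ and $\theta_H(p)=b\,\underline{a}\,ba\,\underline{b}\,aa$.*

In such words the terminals cannot be placed anywhere else.

**Lemma 5** *Let $\theta$ be a contrasting $\ell_2$-substitution of $p$, and let $\theta'$ be any substitution with $\theta'(p)=\theta(p)$. Then $\theta'(B_i)=\theta(B_i)$ for all $i$.*

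**Proof** For $1\le i\le k$, let $d_i$ be the position of $c_i$ under $\theta'$ minus its position under $\theta$. Put $d_0=d_{k+1}=0$. Since $|\theta'(B_i)|\ge|B_i|\ge\frac12|\theta(B_i)|$, we have

$$d_i-d_{i+1}=|\theta(B_i)|-|\theta'(B_i)|\le\tfrac12|\theta(B_i)|\qquad(0\le i\le k).\tag{1}$$

Suppose $\operatorname{sgn}d_i>\operatorname{sgn}d_{i+1}$ for some $i$. Then $d_i\ge0\ge d_{i+1}$, and $d_j\neq0$ for some $j\in\{i,i+1\}$. By (1), $|d_j|\le\frac12|\theta(B_i)|$. So $\theta'$ moves $c_j$ into the factor $\theta(B_i)$, by at most half the length of that factor. Under $\theta$, the unique terminal nearest to the new position is thus $c_j$ itself. As $\theta$ is contrasting, the letter at that position is not $c_j$, a contradiction.

Hence $0=\operatorname{sgn}d_0\le\operatorname{sgn}d_1\le\dots\le\operatorname{sgn}d_{k+1}=0$, and no terminal moves. ■

**Proof of Theorem 3** Since $S(p,R)\subseteq L^{(2)}(p,R)\subseteq L(p,R)$, statement 1 implies 2, and 2 implies 3. Assume 3. Then $p=p'$ by Proposition 2, and by symmetry it suffices to show $L(p,R)\subseteq L(p,R')$.

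For each group $G$ of $(p,R)$, statement 3 provides a substitution $\theta'_G$, legal for $(p,R')$, with $\theta'_G(p)=\theta_G(p)$. For a block $B$, let $|B\cap G|$ be the number of its variables that lie in $G$. Lemma 5 gives

$$\sum_{x\text{ in }B}\bigl(|\theta'_G(x)|-1\bigr)=|\theta_G(B)|-|B|=|B\cap G|.\tag{2}$$

Now let $\theta$ be any legal substitution for $(p,R)$. It gives all variables of a group $G$ the same length $1+e_G$, where $e_G\ge0$. Define new lengths by

$$\lambda(x)=1+\sum_G e_G\bigl(|\theta'_G(x)|-1\bigr).$$

These are positive integers. For $(x,y)\in R'$ we have $\lambda(x)=\lambda(y)$, because every $\theta'_G$ is legal for $(p,R')$. By (2), every block $B$ satisfies

$$\sum_{x\text{ in }B}\lambda(x)=|B|+\sum_G e_G\,|B\cap G|=|\theta(B)|.$$

We can therefore cut each word $\theta(B)$ into consecutive pieces $\theta'(x)$ of lengths $\lambda(x)$, one for each variable $x$ in $B$. The resulting substitution $\theta'$ is legal for $(p,R')$, and $\theta'(p)=\theta(p)$. ■

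Theorem 3 extends the consequences drawn by Holte et al. (2022, Corollaries 16 and 17) to binary alphabets. Sets $T_L\subseteq L$ of positive examples, one for each language $L$ in a class, are *non-clashing teaching sets* if $T_L\subseteq L'$ and $T_{L'}\subseteq L$ together force $L=L'$ (Kirkpatrick et al., 2019).

**Corollary 6** *Let $|\Sigma|\ge2$. Equivalence of relational patterns under the equal-length relation is decidable. Their languages have non-clashing teaching sets in which $L(p,R)$ receives at most $|p|+2$ positive examples, each of length at most $2|p|$.*

**Proof** Statement 3 of Theorem 3 consists of finitely many membership tests, each decided by trying all factorizations of a word. For the teaching sets, fix one relational pattern $(p,R)$ for each language and assign it $S(p,R)$. These sets are non-clashing by Theorem 3. The bounds do not depend on the pattern chosen, since $|p|$ is the length of a shortest word in the language. ■

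## 5. A Note on Longer and Erasing Substitutions

Inequality (1) uses that $\theta$ assigns at most two letters to each variable and that $\theta'$ assigns at least one. Over $\Sigma=\{a,b\}$, both restrictions matter.

For the first, let $p=x_1ax_2bx_3$ and substitute words of lengths $1,3,1$. If the middle letter of $\theta(x_2)$ is $a$, it can take over the role of the terminal $a$. If it is $b$, it can take over the role of the terminal $b$. So for these lengths no choice of letters keeps the terminals in place. The construction of Holte et al. (2022) keeps them in place for all lengths, which requires a third letter but is more than the theorem needs.

For the second, Mousawi and Zilles (2026, Theorem 11) exhibit an erasing equal-length language $L$ over $\{a,b\}$ such that every finite subset of $L$ lies in some erasing equal-length language $L'\subsetneq L$. Taking that subset to be a test set for $L$, each of $L$ and $L'$ contains the test set of the other. Hence no finite test sets of positive examples work in the binary erasing case.

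## 6. Conclusions

Equivalence under the equal-length relation can be tested with two shortest words and one further word per group, over every alphabet with at least two letters. The reason is that a block filled by an $\ell_2$-substitution can lose at most half its length, so each letter has to guard against one terminal only. The argument relies on choosing letters independently of one another. It therefore does not address the conjecture of Holte et al. (2022) on the reversal relation.
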